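# How Significant is the Significant Topological Signature? Rips Barcodes of Random Samples from High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significant topological signature (STS) is the longest degree-$d$ bar in the Rips barcode of $n$ random points on the $d$-sphere. We ask whether this bar represents the sphere, and how it compares with the other bars. For large $d$ and every $n\ge d^2$, we determine the whole degree-$d$ persistence diagram up to bottleneck error $O(\sqrt{\log\log d/d})$. At this resolution it has at most one point, with explicit coordinates, and the diagrams in degrees $\sqrt d\log d\le k<d$ are empty. Low degrees behave differently: for $d^{\log d}\le n\le e^{o(d)}$, every fixed degree contains a bar far longer than the STS.

## 1. Introduction

Topological tests of the Manifold Hypothesis look for a sphere around each data point [2, 3]. While comparing these tests with their algorithm HADES, Lim, Oberhauser and Nanda [1, §3] isolated the quantity on which the tests depend. They call it the *significant topological signature* (STS): the most persistent point of the degree-$d$ Rips diagram of a random sample of $S^d$. Their experiments show that it fades as $d$ grows, and they suggest looking for signals in lower degrees.

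Nothing in this definition forces the STS to be the fundamental class. It is a maximum over all bars, including those created by accidents of sampling. Finding a cycle that wraps around the sphere therefore does not identify the STS. One also needs to know when that cycle dies, and how long every other cycle lives.

**This Paper.** We answer these questions in high dimension, uniformly in the sample size. Put $\delta=\sqrt{\log\log d/d}$.

1. **Noise:** At most one bar in degrees $\sqrt d\log d\le k\le d$ is longer than $O(\delta)$.
2. **Signal:** That bar, when present, is the fundamental class. We locate both of its endpoints to within $O(\delta)$.
3. **Low degrees:** Sampling creates much longer bars in each fixed degree. One of degree $1$ beats the STS for $d^{\log d}\le n\le1.02^d$, whereas the STS beats all bars of degrees $1,\dots,d$ for $n\ge 2.01^d$.

**Related Work.** For the full sphere, the fundamental class dies at Euclidean scale $\sqrt{2+2/(d+1)}$ [4]. Stability [5] transfers this to a sample, with an error of twice the Hausdorff distance. That error tends to $2\sqrt2$ when $\log n=o(d)$, so it gives no information there. When $n=e^{cd}$, it stays bounded away from zero.

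Random Rips complexes of the circle are described in [6]. The longest noise bars of random geometric complexes have been studied for fixed $d$ and $n\to\infty$ [7, 8]. The opposite limit, with $n$ fixed and Gaussian noise in growing dimension, is treated in [9]. Cliques in high-dimensional spherical graphs were studied in [10]. None of these works describes the barcode when the degree, dimension and sample size grow together.

The closest method is that of Adams, Bush and Virk [11]. They apply the common-neighbour criterion of Meshulam, Kahle and Barmak [12, 13, 14] to the Rips complex of the full sphere. We apply it to a moving family of caps in a sample. Our low-degree result is a geometric analogue of results on Erdős–Rényi clique complexes [13, 15], and uses the same kind of face count. Our estimate on cliques is a form of the entropic repulsion known from Gaussian fields [16].

## 2. The Signature

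Let $\mathbf X$ be an i.i.d. uniform sample of size $n$ from the unit sphere $S^d\subset\mathbb R^{d+1}$. The Rips complex $\mathrm{VR}(r)$ consists of the subsets of $\mathbf X$ with Euclidean diameter at most $r$. Homology has coefficients in any fixed field, and $\mathrm{PD}_k$ is the persistence diagram in degree $k$. The STS is the longest bar of $\mathrm{PD}_d$. Its length is taken to be zero if that diagram is empty.

For $r\le\sqrt2$, the vertices of a simplex have nonnegative inner products, so their convex hull misses the origin. Radial projection then defines a map
$$\pi:\mathrm{VR}(r)\to S^d,$$
which tells us whether a class represents the sphere.

## 3. Theoretical Results

**Setup.** Throughout, $n\ge d^2$. An event holds *with high probability* if its probability tends to $1$ as $d\to\infty$, uniformly in the permitted $n$. Write
$$\varepsilon=\sqrt{\frac{\log d}{d}},\qquad \delta=\sqrt{\frac{\log\log d}{d}},\qquad b=\sqrt2\,n^{-1/d}\Big(1+\frac\varepsilon2\Big).$$

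**Theorem 1 (Top degree).** *There is an absolute constant $C$ such that the following hold with high probability.*

1. *If $b<\sqrt2$, then $\mathrm{PD}_d$ is within bottleneck distance $C\delta$ of the one-point diagram $\{(b,\sqrt2)\}$. Otherwise it is within $C\delta$ of the empty diagram.*
2. *If $r\ge b+C\delta$ and $r+C\delta\le r'\le\sqrt2$, then $\pi_*$ maps the image of $H_d(\mathrm{VR}(r))\to H_d(\mathrm{VR}(r'))$ isomorphically onto $H_d(S^d)$.*

**Theorem 2 (Lower degrees).** *There is an absolute constant $C$ such that, with high probability, for all $1\le k<d$, every bar of $\mathrm{PD}_k$ has length at most*
$$\min\Big\{C\Big(\delta+\frac{\log 2k}{k}\Big),\ \sqrt2\,n^{-1/d}+C\varepsilon\Big\}.$$

The bound $O(\delta)$ does not extend to small $k$.

**Theorem 3 (Fixed degrees).** *Fix $k\ge1$ and suppose $(\log d)^2\le\log n\le d$. Define $\alpha,s,s'\in(0,1)$ by*
$$\alpha^2=1-n^{-2/d}=\frac{ks^2}{1+(k-1)s}=\frac{(k+1)s'^2}{1+ks}.$$
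*There is a constant $C_k$ such that, with high probability, some bar of $\mathrm{PD}_k$ contains*
$$\big[\sqrt{2-2s}+C_kd^{-1/2},\ \sqrt{2-2s'}-C_kd^{-1/2}\big].$$

Theorem 3 is proved in Appendix A. Theorems 1 and 2 are proved in Appendix B, in four steps.

1. In every large clique of the sample, the average edge is noticeably shorter than the longest permitted edge (Proposition 7).
2. Convex duality turns this into a centre for the clique, towards which its vertices lean (Lemma 9).
3. The common neighbours of the clique in a cap around this centre form a highly connected complex (Lemma 13).
4. After a small increase of scale, every cycle can be pushed into these caps. Its class is then determined by the motion of the centres, which is a map into a $d$-sphere (Proposition 15).

## 4. Comparison of Signal and Noise

**Corollary 4.** *The following hold with high probability.*

1. *The STS has length $(\sqrt2-b)_++O(\delta)$. All other bars of degree $d$ have length $O(\delta)$.*
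2. *If $(\log d)^2\le\log n=o(d)$, then each fixed degree $k\ge1$ has a bar of length at least*
$$(1-o(1))\Big(\frac1{\sqrt k}-\frac1{\sqrt{k+1}}\Big)\sqrt{\frac{\log n}{d}},$$
*and the STS is negligible in comparison.*
3. *If $d^{\log d}\le n\le1.02^d$, some bar of degree $1$ is longer than the STS. If $n\ge2.01^d$, the STS is longer than every other bar of degrees $1,\dots,d$.*

*Proof.* Part 1 follows from Theorem 1. When $\log n=o(d)$, it gives the length
$$\frac{\sqrt2}{d}\Big(\log n-\tfrac12\sqrt{d\log d}\Big)_++O\Big(\delta+\frac{\log^2n}{d^2}\Big).$$
In the same range, $\alpha\sim\sqrt{2\log n/d}$, $s\sim\alpha/\sqrt k$ and $s'\sim\alpha/\sqrt{k+1}$. Theorem 3 now gives part 2.

If $d^{\log d}\le n\le1.02^d$, then $\alpha\le0.2$ and $\delta=o(\alpha)$. For $k=1$ we have $s=\alpha$ and $s'\le\alpha\sqrt{0.6}$. The resulting bar has length at least $0.22\alpha/\sqrt2-O(\delta)$. The STS has length at most
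$$\sqrt2\big(1-\sqrt{1-\alpha^2}\big)+O(\delta)\le0.21\alpha/\sqrt2+O(\delta).$$
The last assertion follows from part 1 and the second bound in Theorem 2. ∎

## 5. Conclusion

Within its own degree, the STS can be trusted: once it is longer than a constant multiple of $\delta$, it is the sphere and it has no competitor. Comparing persistence across degrees is misleading until the sample is exponentially large.

These statements are asymptotic. The ratio $\delta/\varepsilon$ decays slowly, so they are not numerical predictions for the small dimensions plotted in [1]. We have not shown that the error $\delta$ is optimal, or that the bars of Theorem 3 are the longest in their degrees. Degrees above $d$ are not treated.

# Appendix

## A. Long bars in fixed degree

We prove Theorem 3. Constants in this section may depend on $k$.

Put $\varphi_j(t)=jt^2/(1+(j-1)t)$. For $t\in[0,1]$, it increases with $j$ and satisfies $\varphi_j'(t)\ge t$. We have
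$$\frac{c\log d}{\sqrt d}\le\frac{\alpha}{\sqrt k}\le s\le\alpha\le\sqrt{1-e^{-2}},\qquad s^2-s'^2=\frac{\alpha^2(1-s)}{k(k+1)}.$$
Let $u=s-C/\sqrt d$ and $u'=s'+C/\sqrt d$, with $C$ large. Then $0<u'<u$ for large $d$. Call a tuple *regular* if all its pairwise inner products lie in $[u,u+d^{-2}]$.

**Counting regular tuples.** Take a regular $j$-tuple, $1\le j\le k$, with Gram matrix $G$. The vector $v$ of its inner products with a uniform point has density
$$c_{d,j}(\det G)^{-1/2}\,(1-v^\top G^{-1}v)^{(d-1-j)/2},$$
where $c_{d,j}\ge1$ for large $d$. On $[u,u+d^{-2}]^j$ we have $v^\top G^{-1}v=\varphi_j(u)+O(d^{-2})$. Hence the point extends the tuple to a regular one with probability $(1+o(1))p_j$, where $p_j$ does not depend on the tuple and
$$p_j\ge c\,d^{-2k}(1-\varphi_k(u))^{d/2}.$$
Since $\varphi_k(u)\le\alpha^2-Cu/\sqrt d$, taking $C$ large ensures $np_j\ge d^2$.

Apply Chernoff's inequality and a union bound over at most $ke^{kd}$ tuples. With high probability, every regular $j$-tuple with $j\le k$ has at least $np_j/2$ regular extensions in $\mathbf X$. There are then at least $2^{-k}n^{k+1}p_1\cdots p_k$ ordered regular $(k+1)$-tuples. Moreover, regular $(k+1)$-sets outnumber regular $k$-sets by a factor of at least $d^2/(2k+2)$.

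**Most remain maximal.** The mean $\bar x$ of a regular $(k+1)$-tuple satisfies $|\bar x|^2\le(1+ks)/(k+1)=(s'/\alpha)^2$. Suppose $y$ has inner product at least $u'$ with each member of the tuple. Then
$$\langle y,\bar x/|\bar x|\rangle\ge\alpha u'/s'\ge\alpha+C/\sqrt d.$$
A cap $\{\langle y,e\rangle\ge h\}$ with $0\le h\le1$ has measure at most $(1-h^2)^{d/2}$. So the probability that some other sample point is such a $y$ is at most $e^{-C\alpha\sqrt d}=o(1)$.

The expected number of ordered regular tuples having such a neighbour is therefore $o(n^{k+1}p_1\cdots p_k)$. By Markov's inequality, with high probability at least half of the regular $k$-simplices are maximal in $\mathrm{VR}(\sqrt{2-2u'})$.

These simplices outnumber their $(k-1)$-faces, so they support a nonzero cycle in $\mathrm{VR}(\sqrt{2-2u})$. By maximality, this cycle is not a boundary in $\mathrm{VR}(\sqrt{2-2u'})$. ∎

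## B. Proof of Theorems 1 and 2

From now on $d$ is large, $D=d+1$, and $C$ denotes absolute constants. Both $d^{-1/2}$ and $\varepsilon^2$ are $o(\delta)$. Write $\bar A$ for the mean of a finite set $A$. Set $K_R=\mathrm{VR}(\sqrt{2R})$, so that $x,y$ are adjacent in $K_R$ when $1-\langle x,y\rangle\le R$.

Let $T(x)=\sqrt{2\max(\log x,0)}$. It satisfies $T(xy)\le T(x)+T(y)$. Together with Jensen's inequality and $i!\ge(i/e)^i$, this gives
$$\frac1i\sum_{l=1}^iT(l/M)\ge T(i/M)-\sqrt2\qquad(M>0).\tag{B.1}$$
For $1\le k\le d$, define
$$L=\min(\log n,\sqrt d),\qquad\theta_k=\frac{T((k+1)/L)}{\sqrt d}\le\sqrt2\,\varepsilon,\qquad R_k=n^{-2/d}(1+\theta_k).$$
Almost surely any $D$ sample points are linearly independent, and we assume this.

### B.1. Tools

**Gaussian facts** [17]. A $\lambda$-Lipschitz function of a standard Gaussian vector falls $t\lambda$ below its mean with probability at most $e^{-t^2/2}$. The distance to a set of Gaussian measure at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$. A standard Gaussian $j\times D$ matrix has expected operator norm at most $\sqrt j+\sqrt D$. We also use the Sudakov–Fernique comparison.

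**Šidák's inequality** [18]. For a centred Gaussian vector $(g_i)$, we have $\Pr(|g_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|g_i|\le t_i)$.

**Nets** [19]. Intersections of at most $4D$ half-spaces in $\mathbb R^D$ have VC dimension $v=O(d^2\log d)$. With probability $1-q$, a sample of size at least $Cp^{-1}(v\log(2/p)+\log(2/q))$ meets every such set of measure at least $p$. Thus, with high probability,
$$\mathbf X\text{ meets every such intersection of measure at least }\max(d^5/n,\ e^{-d^2}).\tag{B.2}$$

**Common neighbours** ([14]; see also [11, §4.1], [12, 13]). A nonempty clique complex is $k$-connected if every set of at most $2k+2$ vertices lies in the closed star of a vertex.

**Selection** (a special case of [20, Theorem 1.2]). Let $P$ be a compact polyhedron of dimension at most $k+1$, and let $K$ be a finite complex. For $p\in P$, let $Y(p)$ be a set of vertices inducing a $k$-connected subcomplex $K[Y(p)]$. Suppose each set $\{p:y\in Y(p)\}$ is open. Then any continuous selection $g(p)\in K[Y(p)]$ on a closed, possibly empty, subset of $P$ extends to a continuous selection on $P$.

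### B.2. Concentration

For $2j$ vectors $x_1,\dots,x_j,y_1,\dots,y_j$, define the *gap*
$$\Gamma=\max_{i,l}\tfrac12|x_i-y_l|^2-\frac1{j^2}\sum_{i,l}\tfrac12|x_i-y_l|^2\ \ge 0.$$

**Lemma 5.** *Let $1\le\ell\le j\le D$, with $\ell$ and $j$ powers of two. For $2j$ independent standard Gaussian vectors in $\mathbb R^D$,*
$$\Pr\big(\Gamma\le(T(\ell)-C)\sqrt D\big)\le3e^{-j^2/\ell}.$$

*Proof.* We may assume $\ell\ge2$. Put $u=j/\sqrt\ell$. Let $G,H$ be the $j\times D$ matrices whose rows are the two groups of vectors, and let $J$ be the all-ones matrix. Define
$$\Phi(Q)=\frac1j\max\big\{\langle w-J/j,\,Q\rangle:\ w\text{ doubly stochastic},\ \|w\|_F^2\le\ell\big\}.$$
This function is convex and $u^{-1}$-Lipschitz in the Frobenius norm. It is unchanged by permuting columns, or by adding a matrix whose columns are all equal.

The rows and columns of $w-J/j$ sum to zero, so $\Gamma\ge\Phi(-GH^\top)$. By symmetry it suffices to bound $\Phi(GH^\top)$ from below.

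**Step 1: the mean.** Divide the rows and columns of $GH^\top$ into groups of size $\ell$. In each $\ell\times\ell$ block, match each row in turn to its largest entry in an unused column. Give each matched entry weight $\ell/j$. The resulting $w$ is doubly stochastic, with $\|w\|_F^2=\ell$.

Let $\zeta$ be the least distance between two rows of $H$. Gaussian concentration gives $\mathbb E\zeta/\sqrt2\ge\sqrt D-C\sqrt{\log D}$.

Condition on $H$ and on the earlier rows of the block. By Sudakov–Fernique, a row with $i$ available columns selects an entry of mean at least $\zeta/\sqrt2$ times the expected maximum of $i$ independent standard normals. That expected maximum is at least $(T(i)-C)_+$. Since $\mathbb E\langle J,GH^\top\rangle=0$, (B.1) gives
$$\mathbb E\,\Phi(GH^\top)\ge(T(\ell)-C)\sqrt D.$$

**Step 2: exposing $G$.** The function $f(G)=\mathbb E_H\Phi(GH^\top)$ is $(\sqrt D/u)$-Lipschitz. Hence $f(G)\ge\mathbb Ef-2\sqrt D$, except with probability $e^{-u^2}$.

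Write $G=G_1+G_2$, where $G_1$ is the part of the singular value decomposition with singular values above $8\sqrt D$. Then $\|G_1\|_F$ is at most twice the Frobenius distance from $G$ to $\{\|\cdot\|_{\rm op}\le4\sqrt D\}$. This set has Gaussian measure at least $1/2$. So $\|G_1\|_F\le3u$, except with probability $e^{-u^2}$.

Outside these two events, $f(G_2)\ge\mathbb Ef-5\sqrt D$.

**Step 3: exposing $H$.** Given $G$, the matrices $Q=G_1H^\top$ and $G_2H^\top$ are independent, because $G_1$ and $G_2$ have orthogonal row spaces. Condition on $Q$ as well. The conditional mean of $\Phi(GH^\top)$ is
$$e(Q)=\mathbb E\,\Phi(Q+G_2H'^\top),$$
where $H'$ is a fresh Gaussian matrix. The function $e$ is convex and invariant under column permutations. Averaging over these permutations makes all columns of $Q$ equal, so $e(Q)\ge e(0)=f(G_2)$.

Finally, $H'\mapsto\Phi(Q+G_2H'^\top)$ is $(8\sqrt D/u)$-Lipschitz. It falls $12\sqrt D$ below its mean with probability at most $e^{-u^2}$. ∎

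We next transfer this estimate to the sphere.

**Lemma 6.** *Let $x_1,\dots,x_N$ be independent uniform points of $S^d$ with mean $\bar x$, and let $1/(2d)\le V\le1$. Put $Z=(25N/V)^{D/2}$ if $V<1$, and $Z=1$ if $V=1$. Then*
$$\Pr(1-|\bar x|^2\le V)\le Z(d^4V^{d/2})^N.$$
*If $N=2j$, with $j,\ell$ as in Lemma 5, then also*
$$\Pr\Big(1-|\bar x|^2\le V,\ \ \Gamma\le\frac{V(T(\ell)-C)}{\sqrt D}\Big)\le3Z(d^4V^{d/2})^Ne^{-j^2/\ell}.$$

*Proof.* Suppose $V<1$. Take a $\sqrt{V/N}$-net of the unit ball $B^D$ with at most $(9N/V)^{D/2}$ points. If $1-|\bar x|^2\le V$, then some net point $c$ satisfies $\sum_i|x_i-c|^2\le(N+1)V$.

Fix $c$. Multiply the $x_i$ by independent radii to obtain points $y_i$ uniform in the shell $1-d^{-3}\le|y|\le1$. Put $g_i=\sqrt{D/V}\,(y_i-c)$. On the event for $c$,
$$\sum_i|g_i|^2\le ND+D+N.$$
The density of each $g_i$ is at most $d^3(V/D)^{D/2}/\mathrm{vol}(B^D)$. By Stirling's formula, on the displayed set the joint density is at most $e^{D/2}(d^4V^{d/2})^N$ times the standard Gaussian density. Summing over $c$ proves the first bound.

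Passing from $x$ to $y$ changes the gap by at most $8d^{-3}$. Thus $\Gamma(g)\le(D/V)\Gamma(x)+1$, and Lemma 5 gives the second bound.

For $V=1$, use only $c=0$. Then $\sum_i|g_i|^2\le ND$, so the factor $e^{D/2}$ is not needed. ∎

### B.3. Cliques

Define
$$M(R)=\begin{cases}\log n&\text{if }\log n\le\sqrt d,\\ \big(\log(nR^{d/2})\big)_++\sqrt d\log d&\text{otherwise.}\end{cases}$$
Let $\mathcal V$ be the set of integer powers of $1+1/d$ in $[1/(2d),1]$. It has $O(d\log d)$ elements.

**Proposition 7 (Repulsion).** *There is an absolute constant $C_1>0$ such that the following holds with high probability. For every $R\in[1/d,1+2\varepsilon]$, every simplex $B$ of $K_R$ with $|B|\le D$, and every nonempty $A\subseteq B$,*
$$\langle\bar A,\bar B\rangle\ge\gamma_{|A|},\qquad\text{where }\ \gamma_i=1-R+\frac R{\sqrt d}\big(T(i/M(R))-C_1\big).$$

*Proof.* If $\log n\le\sqrt d$, use only $V=1$. Otherwise let $V$ range over $\mathcal V$. Consider powers of two $\ell\le j\le D/2$ with $j/\ell\ge C_0M(V)$, where $C_0$ is a large constant.

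We have $\log(d^4nV^{d/2})\le3M(V)$. We also have $\log Z\le CjM(V)$, since either $Z=1$ or $j\ge M(V)\ge\sqrt d\log d$. By Lemma 6, the expected number of $2j$-tuples of distinct sample points with
$$1-|\bar x|^2\le V\quad\text{and}\quad\Gamma\le V(T(\ell)-C)/\sqrt D$$
is at most $3e^{-jM(V)}\le3e^{-(\log d)^2}$. With high probability, no such tuple exists for any of these $V,j,\ell$.

Now take $R,A,B$ as in the statement, and put $i=|A|$ and $M=M(R)$. Always $\langle\bar A,\bar B\rangle\ge1-R$. This settles the case $i\le8C_0M$, if $C_1$ is large.

Otherwise choose a power of two $j\in(i/4,i/2]$, and let $\ell$ be the largest power of two not exceeding $j/(2C_0M)$. Then $T(\ell)\ge T(i/M)-C$. Let $V$ be the least permitted value with $V\ge\min(R,1)$. Then $M(V)\le2M$ and $V\ge(1-2\varepsilon)R$.

For disjoint $j$-subsets $A',B'$ of $B$, the mean $\bar x$ of their union satisfies $1-|\bar x|^2\le V$. Consequently
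$$1-\langle\bar A',\bar B'\rangle\le R-\Gamma\le R-\frac{V(T(\ell)-C)_+}{\sqrt D}\le1-\gamma_i.$$

Choose $B'$ uniformly among the $j$-subsets of $B$, and then $A'$ uniformly among the $j$-subsets of $A\setminus B'$. A uniform $y\in B'$ is uniform in $B$. Given $y$, a uniform $x\in A'$ is uniform in $A\setminus\{y\}$. Restoring the term $\langle y,y\rangle=1$ can only increase an average of inner products. Hence
$$\langle\bar A,\bar B\rangle\ge\mathbb E\langle\bar A',\bar B'\rangle\ge\gamma_i.\qquad∎$$

**Corollary 8.** *With high probability, for all $1\le k\le d$ and all $R$, if $K_R$ has a $k$-simplex then*
$$\sqrt R\ge\sqrt{R_k}-C\Big(\delta+\frac{\log2k}k\Big).$$

*Proof.* Put $N=k+1$ and $\rho=n^{-1/d}$. We may assume $N\ge4$.

Use the first bound of Lemma 6 for all $N\le D$ and $V\in\mathcal V$ with $Z(d^4nV^{d/2})^N\le d^{-2N}$. By a union bound, with high probability, the existence of an $N$-set $\sigma\subseteq\mathbf X$ with $1-|\bar\sigma|^2\le V\in\mathcal V$ forces
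$$\sqrt V\ge\rho\,d^{-6/d}\big(V/(25N)\big)^{1/N}.$$
For $\lambda=\log(\rho/\sqrt V)$, this reads
$$\lambda\le\frac{6\log d}d+\frac{\log(25N)+2\log(1/\rho)+2\lambda}N.$$
Absorb the last term on the left, and use $\rho-\sqrt V\le\rho\lambda$ and $\rho\log(1/\rho)\le1$. Rounding up to $\mathcal V$ changes a square root by at most $d^{-1/2}$. So every $N$-set satisfies
$$\sqrt{1-|\bar\sigma|^2}\ge\rho-C\big(\delta+k^{-1}\log2k\big).$$

Let $\sigma$ be a $k$-simplex of $K_R$. At a cost of $d^{-1/2}$ in the conclusion, we may assume $1/d\le R\le R_k$. Then $M(R)\le2L\log d$. Proposition 7 with $A=B=\sigma$ gives
$$1-|\bar\sigma|^2\le R(1-\theta_k+3\delta).$$
Combining the last two inequalities proves the claim. ∎

The next lemma produces one centre that works for all faces of a clique.

**Lemma 9 (Centres).** *Let $\sigma$ be a set of $N$ vectors, let $\gamma_1\le\dots\le\gamma_N$, and put $c_i=(\gamma_1+\dots+\gamma_i)/i$. Suppose $\langle\bar A,\bar B\rangle\ge c_{|A|}$ whenever $\emptyset\ne A\subseteq B\subseteq\sigma$. Then there is a vector $z$ with*
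$$|z|^2\le(c_N)_+\qquad\text{and}\qquad\langle z,\bar A\rangle\ge c_{|A|}\ \text{ for all nonempty }A\subseteq\sigma.$$

*Proof.* First fix an ordering of $\sigma$, and let $v_i$ be the mean of its first $i$ elements. Starting from $z=0$, we arrange inductively that $|z|^2\le(c_i)_+$ and $\langle z,v_l\rangle\ge c_l$ for all $l\le i$.

At stage $i$, keep $z$ if $\langle z,v_i\rangle\ge c_i$. Otherwise, since $|v_i|^2\ge c_i$, some $z'=(1-\lambda)z+\lambda v_i$ with $\lambda\in(0,1]$ has $\langle z',v_i\rangle=c_i$. Both $z$ and $v_i$ satisfy the earlier constraints, so $z'$ does too. Moreover,
$$|z'|^2=\lambda c_i+(1-\lambda)^2|z|^2+\lambda(1-\lambda)\langle z,v_i\rangle\le(c_i)_+.$$
This completes the induction.

Let $\mathcal Q=\{(\langle z,x\rangle)_{x\in\sigma}:|z|^2\le(c_N)_+\}$. Let $\mathcal P$ be the sum of $\mathbb R_{\ge0}^N$ and the convex hull of the permutations of $(\gamma_i)$. Any point of $\mathcal P\cap\mathcal Q$ proves the lemma.

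If these sets were disjoint, some $w\ge0$ would satisfy $\max_{\mathcal Q}\langle w,\cdot\rangle<\min_{\mathcal P}\langle w,\cdot\rangle$. Order $\sigma$ by decreasing $w$, and take the vector $z$ constructed above. It satisfies $\sum_{l\le i}\langle z,x_l\rangle\ge\sum_{l\le i}\gamma_l$ for every $i$. Summation by parts gives $\sum_lw_l\langle z,x_l\rangle\ge\sum_lw_l\gamma_l$, a contradiction. ∎

### B.4. Common neighbours

In the next two lemmas, $N\le3D$, $t_1,\dots,t_N\in[0,2\sqrt{\log d}\,]$, and
$$\Psi=(\log d)^{-4}\sum_{i=1}^Ne^{-t_i^2/2}.$$

**Lemma 10.** *Let $\omega$ be uniform on $S^{d-1}$ or $S^d$, and let $e_1,\dots,e_N$ be unit vectors. With probability at least $e^{-\Psi}/2$, we have $|\langle\omega,e_i\rangle|\le t_i/\sqrt d+4\delta$ for all $i$.*

*Proof.* Write $\omega=g/|g|$ with $g$ standard Gaussian. Each inequality $|\langle g,e_i\rangle|\le t_i+3\sqrt{\log\log d}$ fails with probability at most $(\log d)^{-9/2}e^{-t_i^2/2}$. By Šidák's inequality, all of them hold with probability at least $e^{-\Psi}$.

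The event $|g|<(1-1/\log d)\sqrt d$ has probability at most $\exp(-d/(4\log^2d))\le e^{-\Psi}/2$. Discard it and divide by $|g|$. ∎

For $0<|m|<1$, let $\mathrm{Cap}(m)=\{y\in S^d:\langle y,m\rangle>|m|^2\}$.

**Lemma 11.** *Suppose $V=1-|m|^2\in[1/(2d),1)$, and let $x_1,\dots,x_N\in S^d$. The points $y\in\mathrm{Cap}(m)$ satisfying*
$$1-\langle x_i,y\rangle\le(1-\langle x_i,m\rangle)\big(1+t_i/\sqrt d+4\delta\big)+d^{-3}\quad\text{for all }i$$
*form a set of measure at least $d^{-5}V^{d/2}e^{-\Psi}$.*

*Proof.* Write a uniform point as $y=h\,m/|m|+\sqrt{1-h^2}\,\omega$. Here $\omega$ is uniform on the unit sphere of $m^\perp$, and independent of $h$. The density of $h$ is at least $(1-h^2)^{(d-2)/2}$. So the event $|m|<h<|m|+d^{-4}$ has probability at least $d^{-4}V^{d/2}/2$. On this event, $y$ is within $d^{-3}$ of $m+\sqrt V\omega$.

The component $x_i^\perp$ of $x_i$ in $m^\perp$ satisfies
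$$\sqrt V\,|x_i^\perp|\le\sqrt V\,|x_i-m|\le\tfrac12\big(V+|x_i-m|^2\big)=1-\langle x_i,m\rangle.$$
Apply Lemma 10 to the directions of the nonzero $x_i^\perp$. ∎

**Lemma 12.** *With high probability, $K_R$ is $k$-connected for all $1\le k\le d$ and all $R\ge1+\theta_k+4\delta$.*

*Proof.* Apply Lemma 10 with $t_i=T((k+1)/L)$. The common neighbours of any $2k+2$ points at level $1+\theta_k+4\delta$ form a set of measure at least
$$\tfrac12\exp\big(-2L/(\log d)^4\big)\ge n^{-1/4}.$$
The probability that, for some $k$, some such tuple of sample points has no common neighbour in $\mathbf X$ is at most $d\,n^{2D}\exp(-n^{-1/4}(n-2D))$. This tends to zero uniformly in $n\ge d^2$. The common-neighbour criterion now applies at this level and all larger ones. ∎

### B.5. Deforming cycles

In this subsection $\log n>\sqrt d$. We work on the events of (B.2) and Proposition 7, so the conclusions hold simultaneously for all parameters. Fix $1\le k\le d$ and $R$ with
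$$\max\big(1/d,\ (1+2\delta)R_k\big)\le R\le1+\theta_k.\tag{B.3}$$
Let $\gamma_i$ be as in Proposition 7, and set
$$R'=(1+5\delta)R,\qquad V=\frac R{1+\theta_k+\delta},\qquad a=\sqrt{1-V},\qquad\Lambda=\log(nV^{d/2}),\qquad M=M(R).$$
Then $1/(2d)\le V<1$, and
$$\Lambda\ge d\delta/3\ge\sqrt d,\qquad M\le\Lambda+2\sqrt d\log d\le3\Lambda\log d.\tag{B.4}$$

Let $\Sigma\subset\mathbb R^D$ be the sphere of radius $a$ about the origin. A set $\sigma\subseteq\mathbf X$ of at most $D$ points is *compatible* with $m\in\Sigma$ if it can be ordered so that
$$\langle x_i,m\rangle\ge\gamma_i-2R/\sqrt d\quad\text{for all }i.$$
Let $Y(m,\sigma)$ consist of the points $y\in\mathbf X\cap\mathrm{Cap}(m)$ with $1-\langle x,y\rangle\le R'$ for every $x\in\sigma$.

**Lemma 13.** *If $\sigma$ is compatible with $m$, then $K_{R'}[Y(m,\sigma)]$ is nonempty and $k$-connected.*

*Proof.* Take any set $W$ of at most $2k+2$ points of $\mathrm{Cap}(m)$, possibly empty. Apply Lemma 11 to the points of $\sigma$ and $W$. Use $t=T(i/M)$ for the $i$-th point of $\sigma$, and $t=\theta_k\sqrt d$ for the points of $W$.

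A point $x\in\sigma$ satisfies $1-\langle x,m\rangle\le R(1-(t-C_1-2)/\sqrt d)$, and a point $x\in W$ satisfies $1-\langle x,m\rangle<V$. In both cases, the upper bound on $1-\langle x,y\rangle$ in Lemma 11 is at most $R'$.

By (B.4),
$$\Psi\le(\log d)^{-4}\big(M(1+\log D)+2\sqrt d\big)\le\Lambda/2,$$
and trivially $\Psi\le3D$. The common neighbours of $\sigma\cup W$ in $\mathrm{Cap}(m)$ therefore have measure at least $\max(d^5/n,e^{-d^2})$. By (B.2) they include a sample point. The common-neighbour criterion finishes the proof. ∎

Let $P$ be a compact polyhedron of dimension at most $k$, and let $m:P\to\Sigma$ be continuous. A continuous map $g:P\to K_{R'}$ is *carried by $m$* if, for every $p$, all vertices in the support of $g(p)$ lie in $\mathrm{Cap}(m(p))$.

**Lemma 14.**

1. *Every $m$ carries a map, and maps carried by homotopic $m_0,m_1$ are homotopic.*
2. *Let $f:P\to K_{R'}$ be continuous. Suppose the support of $f(p)$ lies in a set $\sigma(p)$ compatible with $m(p)$, and each set $\{p:x\in\sigma(p)\}$ is closed. Then $f$ is homotopic to a map carried by $m$.*

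*Proof.* For part 1, apply the selection theorem to the sets $Y(m,\emptyset)$, first over $P$ and then over $P\times[0,1]$ relative to its two ends.

For part 2, apply it to $Y(m(p),\sigma(p))$. The closedness hypothesis gives the required openness. The selection $g$ is carried by $m$. The supports of $f(p)$ and $g(p)$ together form a clique, so the straight-line homotopy joins $f$ to $g$. ∎

**Proposition 15 (Factorisation).** *Let $\iota$ be the inclusion of the $k$-skeleton of $K_R$ into $K_{R'}$. If $k<d$, then $\iota$ is null-homotopic. If $k=d$, there is a map $F:\Sigma\to K_{R'}$ such that:*

1. *$\iota$ factors through $F$ up to homotopy;*
2. *if $R'\le1$, then $\pi\circ F$ has degree one;*
3. *if $R\ge1$, then $F$ is null-homotopic.*

*Proof.* Let $P$ be the $k$-skeleton of $K_R$.

**Step 1: centres of simplices.** For each simplex $\tau$ of $P$, Proposition 7 and Lemma 9 give a vector $z_\tau$ with $\langle z_\tau,\bar A\rangle\ge c_{|A|}$ for all nonempty $A\subseteq\tau$. Since $M\ge L$,
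$$c_{|\tau|}\le\gamma_{k+1}\le1-R(1-\theta_k)<1-V,$$
so $|z_\tau|<a$. By linear independence, there is also a vector $w_\tau$ with $\langle w_\tau,x\rangle=1$ for all $x\in\tau$.

**Step 2: a continuous centre.** Write $(p_x)$ for the barycentric coordinates of $p\in P$, and put $\kappa=1/(2D)$. The set $\sigma(p)=\{x:p_x\ge\kappa\}$ is nonempty. Let $f(p)$ have coordinates proportional to $(p_x-\kappa)_+$. Then $f$ is linearly homotopic to $\iota$, and its support lies in $\sigma(p)$.

Take weights $\lambda_\tau(p)$ that sum to one and are proportional to $(\kappa-\sum_{x\notin\tau}p_x)_+$. They are continuous, and $\lambda_\tau(p)>0$ implies $\sigma(p)\subseteq\tau$. Put
$$z(p)=\sum_\tau\lambda_\tau(p)z_\tau,\qquad w(p)=\sum_\tau\lambda_\tau(p)w_\tau.$$
Then $|z(p)|<a$, and $\langle w(p),x\rangle=1$ for $x\in\sigma(p)$. In particular $w(p)\ne0$. The ray from $z(p)$ in direction $w(p)$ meets $\Sigma$ at a unique point $m(p)$, which depends continuously on $p$. It satisfies
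$$\langle m(p),\bar A\rangle\ge c_{|A|}\quad\text{for all nonempty }A\subseteq\sigma(p).$$
Order $\sigma(p)$ by increasing inner product with $m(p)$. By (B.1),
$$\langle x_i,m(p)\rangle\ge c_i\ge\gamma_i-2R/\sqrt d.$$
Thus $\sigma(p)$ is compatible with $m(p)$. By Lemma 14, $\iota$ is homotopic to every map carried by $m$.

**Step 3: factorisation.** If $k<d$, then $m:P\to\Sigma$ is homotopic to a constant, and a constant carries a constant map. So $\iota$ is null-homotopic.

If $k=d$, let $F$ be carried by the identity of $\Sigma$. Then $F\circ m$ is carried by $m$, which proves part 1. If $R'\le1$, then $\langle\pi F(v),v\rangle>0$ for all $v\in\Sigma$. Hence $\pi F$ is homotopic to $v\mapsto v/a$, which proves part 2.

**Step 4: death of the sphere.** Suppose $R\ge1$, so that $a^2\le\theta_d+\delta\le2\varepsilon$. Let $N=\lfloor\sqrt d\log d\rfloor$. Choose sample points $x_1,\dots,x_N$ successively, so that
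$$|\langle x_i,x_l\rangle|\le4\delta\ \text{ for }l<i,\qquad\langle x_i,\,x_1+\dots+x_{i-1}\rangle\le0.$$
By Lemma 10 and central symmetry, these conditions define a set of measure at least $\frac14\exp(-N/(\log d)^4)$. Since $\log n>\sqrt d$, (B.2) supplies each choice.

The chosen points form a simplex $\tau$ of $K_{R'}$ with $|\bar\tau|^2\le1/N$. Hence $|\langle v,\bar\tau\rangle|<d^{-1/2}$ for all $v\in\Sigma$. We may therefore define $f:\Sigma\to\tau$ by giving each $x\in\tau$ a weight proportional to $(\langle x,v\rangle+d^{-1/2})_+$.

The set $\{x\in\tau:\langle x,v\rangle\ge-d^{-1/2}\}$ is compatible with $v$, because $\gamma_i\le0$ for $i\le N\le M$. Lemma 14 gives $F\simeq f$. Since $f$ takes values in a simplex, part 3 follows. ∎

### B.6. Proof of the main theorems

Put $\beta_k=\sqrt{2R_k}$, and let $\eta$ be a sufficiently large absolute multiple of $\delta$. With high probability, the following hold for all $1\le k\le d$.

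- **(a)** No bar of degree $k$ is born before $\beta_k-C(\delta+k^{-1}\log2k)$. No bar of degree $d$ is born before $\beta_d-\eta$.
- **(b)** For $r\ge\beta_k+\eta$, the map $H_k(\mathrm{VR}(r))\to H_k(\mathrm{VR}(r+\eta))$ has rank at most one. It is zero if $k<d$ or $r\ge\sqrt2$.
- **(c)** If $\beta_d+\eta\le\sqrt2$, then $\pi_*:H_d(\mathrm{VR}(\beta_d+\eta))\to H_d(S^d)$ is onto.

Statement (a) is Corollary 8.

Suppose $\log n\le\sqrt d$. Then $n^{-2/d}=1-O(d^{-1/2})$, so Lemma 12 gives (b) with rank zero. Both $\beta_d$ and $b$ exceed $\sqrt2$, and (c) is vacuous.

Suppose $\log n>\sqrt d$. Then $\beta_d=b+o(\delta)$. In (b), use Proposition 15 if $r^2/2\le1+\theta_k$, and Lemma 12 otherwise. For (c), use Proposition 15(2) at the left endpoint of (B.3).

**Degrees below $d$.** By (b), a bar born at $r$ dies by $\max(r,\beta_k+\eta)+\eta$. Together with (a), this gives the first bound of Theorem 2. The second follows from $r\ge0$ and $\beta_k\le\sqrt2\,n^{-1/d}+C\varepsilon$.

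**The fundamental bar.** Suppose $\beta_d+\eta\le\sqrt2$. The surjection in (c) factors through $H_d(\mathrm{VR}(\sqrt2))$, so some bar $I$ contains $[\beta_d+\eta,\sqrt2]$. By (a) and (b), its endpoints are within $\eta$ of $\beta_d$ and $\sqrt2$.

If instead $\beta_d+\eta>\sqrt2$, we designate no bar $I$. In this case the model diagram in Theorem 1 is within $O(\delta)$ of the empty diagram.

**The remaining bars.** Suppose a degree-$d$ bar $J$ other than $I$ has length greater than $4\eta$. By (a), it contains $[r,r+2\eta]$ for some $r\ge\beta_d+\eta$. If $r+\eta\ge\sqrt2$, this contradicts (b) at scale $r+\eta$. Otherwise $I$ exists, and both $I$ and $J$ contain $[r,r+\eta]$. This contradicts the rank bound in (b).

Thus every degree-$d$ bar other than $I$ has length at most $4\eta$, which proves Theorem 1(1). In Theorem 1(2), the image has dimension at most one by (b), and it maps onto $H_d(S^d)$ by (c). ∎
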